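\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\Fbar{{\overline F}}
\def\Gbar{{\overline G}}
\def\Kbar{{\overline K}}
\def\d{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eqd}{\stackrel{d}{=}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Convolution Closure of Classes of Infinite-Mean Distributions\\ and an Extremal Property of Positive Stable Laws}
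\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Four classes of distributions, $\cH$, $\cV$, $\cH^*$ and $\cG$, are used to show that diversification makes independent infinite-mean risks stochastically larger. Each is closed under independent maxima, and none is closed under convolution. This paper determines where closure begins. For independent $X$ and $Y$, the operation $(X^p+Y^p)^{1/p}$ preserves $\cH$ and $\cV$ if and only if $p\ge 2$, and it preserves $\cH^*$ and $\cG$ for no finite $p$. We also find the exact loss caused by summing arbitrarily many terms. For $\alpha\in(0,1)$, all finite sums of independent scale mixtures of Pareto$(\alpha)$ are scale mixtures of Pareto$(\beta)$ if and only if the positive $\alpha$-stable law is such a mixture. The stable law also gives the best upper bound on the generalized failure rate of these sums. As a consequence, there is a constant $\alpha_{\cH}\in(2/3,3/4)$ such that, for Pareto$(\alpha)$ claims with $\alpha\in(0,1)$, more diversified portfolios of iid compound sums are stochastically larger for every claim count distribution if and only if $\alpha\le\alpha_{\cH}$.
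\end{abstract}

\section{Introduction}

Pooling independent risks with infinite mean can increase them in the usual stochastic order $\le_{\rm st}$. \citet{Ibr05} proved this for positive stable random variables, and \citet{CEW25} proved it for Pareto random variables. Later work traced the phenomenon to the shape of the inverted tail $t\mapsto\Fbar(1/t)$. Concavity of this function defines the class $\cH$ of \citet{CHSZ26}, anti-starshapedness defines the class $\cV$ of \citet{Vin25}, and subadditivity defines the class $\cH^*$ of \citet{ALO25}. A fourth class $\cG$, due to \citet{CS26}, requires $-\log F(1/t)$ to be subadditive. Each class comes with a dominance theorem.

\citet{ZZSH25} compared the four classes and studied the operations that preserve them. Their Section 3 shows that all four are closed under the maximum of independent random variables, and gives examples showing that none is closed under the sum. This is an obstacle in applications, where a loss is usually a sum of a random number of claims. Dominance for such losses has been obtained by separate arguments for Poisson counts \citep{CHSZ26}, for binomial counts \citep{ZZSH25}, and for infinitely divisible laws \citep{LM26}.

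The sum and the maximum are the cases $p=1$ and $p=\infty$ of
$$
   \|(X,Y)\|_p=(X^p+Y^p)^{1/p}.
$$
We ask at which $p$ closure begins. To phrase the question in terms of ordinary sums, let $\cT$ be one of the four classes, and write $X\in\cT_\alpha$ if $X^\alpha\in\cT$. A smaller $\alpha$ means a heavier tail; for instance, $\cH_\alpha$ consists of the scale mixtures of Pareto$(\alpha)$. The question then reads: for which $\alpha=1/p$ is $\cT_\alpha$ closed under convolution? When it is not, how far can a sum of many terms move away from the class?

We obtain three results.
\begin{itemize}
\item \textbf{First, we find the closure threshold of each class} (Theorem \ref{th-closure}). The classes $\cH$ and $\cV$ are closed under $\|\cdot\|_p$ of independent random variables exactly when $p\ge2$. The classes $\cH^*$ and $\cG$ are closed only when $p=\infty$.

\item \textbf{Second, we show that the positive stable law is the worst case among sums of $\cH_\alpha$-distributed random variables} (Theorem \ref{th-stable}). Let $\alpha\in(0,1)$. All finite sums of independent members of $\cH_\alpha$ lie in $\cH_\beta$ [resp.\ $\cV_\beta$] if and only if the positive $\alpha$-stable law does. Necessity is a consequence of the stable limit theorem. The point is sufficiency, which holds for every number of terms and does not require identical distributions.

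\item \textbf{Finally, we find the tail indices for which dominance survives every claim count} (Theorem \ref{th-compound}). There is a constant $\alpha_{\cH}\in(2/3,3/4)$ such that every compound sum with claims in $\cH_\alpha$, $\alpha\le\alpha_{\cH}$, satisfies the majorization relation (SD) recalled in Section \ref{sect-2}. For regularly varying claims with tail index in $(\alpha_{\cH},1)$, the relation fails for some bounded count. A second constant plays the same role for the comparison with concentrated portfolios.
\end{itemize}

Two earlier works are closest to ours. \citet{Sim12} determined when a negative power of a positive stable random variable has a monotone density. In our notation, he found the smallest $\beta$ for which the stable law itself lies in $\cH_\beta$. We show that the same constant governs all sums of independent members of $\cH_\alpha$. \citet{Shn26} studied the inequality $\P(X_1+X_2>x)\le2\P(X_1>x)$ for iid losses, and proved that a Pareto law satisfies it for all $x$ exactly when its index is at most $1/2$. A version of that inequality for two different distributions is one step in our treatment of $\cV$. Membership of absolute stable laws in $\cH$ was examined by \citet{EE26}. We know of no earlier result on the convolution closure of the classes $\cT_\alpha$ with $\alpha<1$.

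Section \ref{sect-2} contains the definitions and the known results that we use. Section \ref{sect-3} proves the extremal property of stable laws. Section \ref{sect-4} gives the closure thresholds, and Section \ref{sect-5} treats compound distributions. Section \ref{sect-6} lists what remains open. Two routine verifications are placed in the Appendix.

Random variables are nonnegative unless stated otherwise. We write $\R_+=[0,\infty)$, $\R_{++}=(0,\infty)$, $\Fbar=1-F$, and $\eqd$ for equality in distribution. The $n$-fold convolution of $F$ is $F^{*n}$. Monotonicity is meant in the weak sense. The Pareto$(\alpha)$ distribution has survival function $\min\{1,x^{-\alpha}\}$, and $P_\alpha$ denotes a random variable with this distribution.

\section{Preliminaries and known results}
\label{sect-2}

\subsection{Definitions}

\begin{definition}
Let $\alpha>0$, and let $F$ be a distribution function with $F(0-)=0$. We say that
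\begin{itemize}
\item $F\in\cH_\alpha$ if $\Fbar(t^{-1/\alpha})$ is concave in $t\in\R_{++}$;
\item $F\in\cV_\alpha$ if $x^\alpha\Fbar(x)$ is increasing in $x\in\R_{++}$;
\item $F\in\cH^*_\alpha$ if $\Fbar(t^{-1/\alpha})$ is subadditive in $t\in\R_{++}$;
\item $F\in\cG_\alpha$ if $-\log F(t^{-1/\alpha})$ is subadditive in $t\in\R_{++}$.
\end{itemize}
The subscript is omitted when $\alpha=1$. A random variable belongs to a class if its distribution does.
\end{definition}

For $\alpha=1$ these are the four classes of \citet{ZZSH25}, except that we admit the point mass at zero. In each case, $X\in\cT_\alpha$ if and only if $X^\alpha\in\cT$. For positive $X$, the condition $X\in\cH_\alpha$ says that $1/X$ is $\alpha$-unimodal in the sense of \citet{OS70}.

When we speak of a density on $\R_{++}$, an atom at zero is allowed. If $F$ has such a density $f$, then $xf(x)/\Fbar(x)$ is called its generalized failure rate. The following elementary facts are proved in the Appendix. Part (i) is Khintchine's representation.

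\begin{lemma}
\label{le-basic}
Let $\cT$ be $\cH$ or $\cV$, and let $\alpha,\beta>0$.
\begin{itemize}
\item[{\rm (i)}] $X\in\cH_\alpha$ if and only if $X\eqd AP_\alpha$ for some $A\ge0$ independent of $P_\alpha$.
\item[{\rm (ii)}] $\cH_\alpha\subset\cV_\alpha\subset\cH_\alpha^*$, and $\cT_\alpha\subset\cT_\beta$ for $\alpha\le\beta$.
\item[{\rm (iii)}] $\cT_\alpha$ is closed under multiplication by nonnegative constants, mixtures, and convergence in distribution.
\item[{\rm (iv)}] $F\in\cV_\beta$ if and only if $F$ has a density $f$ on $\R_{++}$ and
$$
   D_\beta(x):=\beta\Fbar(x)-xf(x)\ge0\quad\hbox{a.e.}
$$
\item[{\rm (v)}] Let $F$ have a density $f$ on $\R_{++}$. Then $F\in\cH_\beta$ if and only if $x^{1+\beta}f(x)$ is a.e.\ equal to an increasing function, and this holds if and only if $D_\beta$ is a.e.\ equal to a decreasing function.
\end{itemize}
\end{lemma}

By part (v), $\cH_\alpha$ contains the Pareto, Fr\'echet and inverse gamma distributions with tail index $\alpha$.

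For $\alpha\in(0,1)$, let $Z_\alpha$ be a positive stable random variable with $\E[e^{-\lambda Z_\alpha}]=e^{-\lambda^\alpha}$. Its density is
\begin{equation}
\label{eq-series}
   g_\alpha(x)=\frac1\pi\sum_{k=1}^\infty(-1)^{k-1}\frac{\Gamma(1+k\alpha)}{k!}\sin(k\pi\alpha)\,x^{-k\alpha-1},\quad x>0;
\end{equation}
see \citet[(14.31)]{Sat99}.

\begin{definition}
For $\cT\in\{\cH,\cV\}$ and $\alpha\in(0,1)$, let $R_{\cT}(\alpha)=\inf\{\beta>0: Z_\alpha\in\cT_\beta\}$.
\end{definition}

By Lemma \ref{le-basic}(iv) and (v),
$$
   R_{\cV}(\alpha)=\sup_{x>0}\frac{xg_\alpha(x)}{\P(Z_\alpha>x)},\qquad
   R_{\cH}(\alpha)=\sup_{x>0}\left\{-\frac{xg_\alpha'(x)}{g_\alpha(x)}-1\right\},
$$
and $Z_\alpha\in\cT_\beta$ if and only if $\beta\ge R_{\cT}(\alpha)$. Letting $x\to\infty$ in the first ratio, and using Lemma \ref{le-basic}(ii), we get
\begin{equation}
\label{eq-order}
   \alpha\le R_{\cV}(\alpha)\le R_{\cH}(\alpha).
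\end{equation}

\subsection{Known results}

The condition $Z_\alpha\in\cH_\beta$ says that $Z_\alpha^{-\beta}$ has a decreasing density. Hence $R_{\cH}$ is the function denoted by $R$ in the main theorem and Lemma 3 of \citet{Sim12}.

\begin{theorem}
\label{th-Simon}
{\rm \citep{Sim12}}\ \ The function $R_{\cH}$ is an increasing homeomorphism of $(0,1)$ onto $\R_{++}$. It satisfies $R_{\cH}(\alpha)=\alpha$ for $\alpha\le1/2$, and
$$
   \frac1{4(1-\alpha)}\le R_{\cH}(\alpha)\le\min\left\{\frac{\alpha}{\sin^2(\pi\alpha)},\frac{\alpha}{1-\alpha}\right\},\quad \frac12\le\alpha<1.
$$
\end{theorem}

We use this theorem only to estimate the constants. We also need two dominance theorems, which we quote in the form given in \citet[Section 2.2]{ZZSH25}. For $\bm\theta,\bm\eta\in\R_+^n$, write $\bm\theta\preceq_{\rm m}\bm\eta$ if the two vectors have the same sum and, for each $k$, the sum of the $k$ largest components of $\bm\theta$ does not exceed the corresponding sum for $\bm\eta$.

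\begin{theorem}
\label{th-SD}
{\rm \citep{CHSZ26}}\ \ If $X_1,\ldots,X_n$ are iid with distribution $F\in\cH$, then
$$
   \sum_{i=1}^n\eta_iX_i\le_{\rm st}\sum_{i=1}^n\theta_iX_i\quad\hbox{for all }\bm\theta,\bm\eta\in\R_+^n\hbox{ with }\bm\theta\preceq_{\rm m}\bm\eta. \eqno{\rm (SD)}
$$
\end{theorem}

\begin{theorem}
\label{th-cp}
{\rm \citep{Vin25}}\ \ Let $X_1,\ldots,X_n\in\cV$ be independent. Then, for all $\bm\theta\in(0,1)^n$ with $\sum_i\theta_i=1$,
$$
   \sum_{i=1}^n\theta_i\,\P(X_i>x)\le\P\left(\sum_{i=1}^n\theta_iX_i>x\right),\quad x\in\R_+. \eqno{({\rm SD}_{\rm cp})}
$$
\end{theorem}

The left side of $({\rm SD}_{\rm cp})$ is the survival function of the concentrated portfolio, which holds only the $i$th risk with probability $\theta_i$. Both theorems remain true when some variables are zero: replace these by independent copies of $\varepsilon P_1$ and let $\varepsilon\downarrow0$. We say that a distribution satisfies (SD) if its iid copies do so for every $n$.

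\section{Sums of $\cH_\alpha$-distributed random variables}
\label{sect-3}

The main result of this section is the following.

\begin{theorem}
\label{th-stable}
Let $\alpha\in(0,1)$, and let $\cT$ be $\cH$ or $\cV$.
\begin{itemize}
\item[{\rm (i)}] If $X_1,\ldots,X_n\in\cH_\alpha$ are independent and $\beta\ge R_{\cT}(\alpha)$, then $X_1+\cdots+X_n\in\cT_\beta$.
\item[{\rm (ii)}] If $F$ is a distribution on $\R_+$ such that $\Fbar$ is regularly varying with index $-\alpha$, and $0<\beta<R_{\cT}(\alpha)$, then $F^{*n}\notin\cT_\beta$ for all sufficiently large $n$.
\end{itemize}
\end{theorem}

Part (ii) applies to Pareto$(\alpha)$, so the constant in part (i) is the best possible. For example, the supremum of the generalized failure rate over all weighted sums of independent Pareto$(\alpha)$ random variables, and over all $x$, is exactly $R_{\cV}(\alpha)$.

The proof rests on two lemmas. The first is the usual size-bias formula for an independent sum.

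\begin{lemma}
\label{le-density}
Let $X_1,\ldots,X_n$ be independent with densities $f_1,\ldots,f_n$ on $\R_{++}$. Put $S=\sum_iX_i$ and $W_i=S-X_i$. Then $S$ has a density $f_S$ on $\R_{++}$, given by
\begin{equation}
\label{eq-density}
   xf_S(x)=\sum_{i=1}^n\E\big[(x-W_i)f_i(x-W_i);\,W_i<x\big].
\end{equation}
\end{lemma}

\begin{proof}
For any Borel function $h\ge0$,
$$
   \E[Sh(S)]=\sum_{i=1}^n\E[X_ih(X_i+W_i)]=\sum_{i=1}^n\E\int_0^\infty yf_i(y)h(y+W_i)\d y.
$$
Substitute $x=y+W_i$ and apply Fubini's theorem.
\end{proof}

The second lemma represents a shifted Pareto random variable as a stable subordinator evaluated at an independent time. Factorizations of this kind are classical, and the method of proof goes back to \citet{SPS77}.

\begin{lemma}
\label{le-factor}
Let $1/2\le\sigma<1$ and $0<\alpha\le\sigma$. There is a positive random variable $\tau$, independent of $Z_\sigma$, such that
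$$
   P_\alpha-1\eqd\tau^{1/\sigma}Z_\sigma.
$$
\end{lemma}

\begin{proof}
Let $L$ be standard exponential, and let $\Gamma_\alpha$ be an independent gamma random variable with shape $\alpha$ and unit scale. Since $\P(L/\Gamma_\alpha>x)=(1+x)^{-\alpha}$, we have $P_\alpha-1\eqd L/\Gamma_\alpha$. It suffices to find a real random variable $\xi$, independent of $Z_\sigma$, such that $1/\Gamma_\alpha\eqd e^{\xi}Z_\sigma$. We can then take $\tau=(Le^\xi)^\sigma$, with $L$, $\xi$ and $Z_\sigma$ independent.

For purely imaginary $s$,
$$
   \E[\Gamma_\alpha^{s}]=\frac{\Gamma(\alpha+s)}{\Gamma(\alpha)},\qquad
   \E[Z_\sigma^{-s}]=\frac{\Gamma(1+s/\sigma)}{\Gamma(1+s)}.
$$
Malmst\'en's formula states that, for $a>0$,
$$
   \frac{\Gamma(a+s)}{\Gamma(a)}=\exp\left\{s\,\frac{\Gamma'(a)}{\Gamma(a)}+\int_0^\infty(e^{-sx}-1+sx)\frac{e^{-ax}}{x(1-e^{-x})}\d x\right\}.
$$
Applying it three times, we obtain
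\begin{equation}
\label{eq-LK}
   \frac{\E[\Gamma_\alpha^{s}]}{\E[Z_\sigma^{-s}]}=\exp\left\{cs+\int_0^\infty(e^{-sx}-1+sx)\frac{k(x)}{x}\d x\right\},
\end{equation}
where $c\in\R$ and, with $u=e^{-x}$,
$$
   k(x)=\frac{u^\alpha+u}{1-u}-\frac{u^\sigma}{1-u^\sigma}
   \ge\frac{u^\sigma+u}{1-u}-\frac{u^\sigma}{1-u^\sigma}
   =\frac{u-u^{2\sigma}}{(1-u)(1-u^\sigma)}\ge0.
$$
The first inequality uses $\alpha\le\sigma$, and the second uses $\sigma\ge1/2$. Moreover, $k(x)=O(1/x)$ at zero, and $k$ decays exponentially at infinity. By the L\'evy--Khintchine formula, the right side of \eqref{eq-LK} equals $\E[e^{-s\xi}]$ for an infinitely divisible real random variable $\xi$. Thus $-\log\Gamma_\alpha$ and $\xi+\log Z_\sigma$ have the same characteristic function.
\end{proof}

The next proposition transfers a shape property from a single stable law to all sums.

\begin{proposition}
\label{pr-transfer}
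Let $\cT$ be $\cH$ or $\cV$. Let $1/2\le\sigma<1$, $0<\alpha\le\sigma$ and $\gamma\ge1$, and suppose that $Z_\sigma\in\cT_{\sigma\gamma}$. If $X_1,\ldots,X_n\in\cH_\alpha$ are independent, then $S=X_1+\cdots+X_n\in\cT_{\alpha\gamma}$.
\end{proposition}

\begin{proof}
By Lemma \ref{le-basic}(i) and (iii), we may condition on the scale variables and discard those that vanish. Hence we assume that $X_i\eqd a_iP_\alpha$ with constants $a_i>0$. By Lemma \ref{le-basic}(ii), we may also assume $n\ge2$. Put $a=\sum_ia_i$ and $W_i=S-X_i$.

\emph{Step 1: a formula for $D_{\alpha\gamma}$.} The density of $X_i$ vanishes below $a_i$ and satisfies $yf_i(y)=\alpha\P(X_i>y)$ for $y\ge a_i$. So \eqref{eq-density} becomes
$$
   xf_S(x)=\alpha\sum_{i=1}^n\P(W_i+a_i\le x<S)=\alpha\sum_{i=1}^n\big[\P(S>x)-\P(W_i+a_i>x)\big].
$$
The function $D_{\alpha\gamma}(x)=\alpha\gamma\,\P(S>x)-xf_S(x)$ therefore satisfies
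\begin{equation}
\label{eq-D}
   \frac1\alpha D_{\alpha\gamma}(x)=\sum_{i=1}^n\P(W_i+a_i>x)-(n-\gamma)\,\P(S>x).
\end{equation}

\emph{Step 2: passage to the stable law.} For $t>0$ and $y\in\R$, let $\Gbar_t(y)=\P(t^{1/\sigma}Z_\sigma>y)$. By Lemma \ref{le-factor}, we may write
$$
   X_i=a_i+\tau_i^{1/\sigma}Z^{(i)},
$$
where the $\tau_i$ are positive, the $Z^{(i)}$ are copies of $Z_\sigma$, and all $2n$ variables are independent. Put $T=\sum_i\tau_i$ and $w_i=1-\tau_i/T\in(0,1)$. Given $\tau_1,\ldots,\tau_n$, stability shows that $S-a$ has survival function $\Gbar_T$, and that $W_i+a_i-a$ has survival function $\Gbar_{w_iT}$. With $y=x-a$, we can thus rewrite \eqref{eq-D} as
\begin{equation}
\label{eq-decomp}
   \frac1\alpha D_{\alpha\gamma}(x)=\sum_{i=1}^n\E\Big[\Gbar_{w_iT}(y)-w_i^\gamma\,\Gbar_T(y)\Big]
   +\E\left[\left(\sum_{i=1}^nw_i^\gamma-n+\gamma\right)\Gbar_T(y)\right].
\end{equation}
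Since $\gamma\ge1$, Bernoulli's inequality gives
$$
   \sum_{i=1}^nw_i^\gamma\ge\sum_{i=1}^n\left(1-\frac{\gamma\tau_i}{T}\right)=n-\gamma.
$$
Hence the last term of \eqref{eq-decomp} is nonnegative and decreasing in $y\in\R$.

\emph{Step 3: the remaining terms.} Fix $t>0$ and $w\in(0,1)$, and let $\Delta(y)=\Gbar_{wt}(y)-w^\gamma\Gbar_t(y)$.

First let $\cT=\cV$. Then $y^{\sigma\gamma}\Gbar_t(y)$ is increasing on $\R_{++}$, so
$$
   \Gbar_{wt}(y)=\Gbar_t(w^{-1/\sigma}y)\ge w^\gamma\,\Gbar_t(y),\quad y>0.
$$
For $y\le0$, we have $\Delta(y)=1-w^\gamma$. Thus $\Delta\ge0$ on $\R$, and \eqref{eq-decomp} gives $D_{\alpha\gamma}\ge0$. By Lemma \ref{le-basic}(iv), $S\in\cV_{\alpha\gamma}$.

Next let $\cT=\cH$, and let $q_t$ be the density of $t^{1/\sigma}Z_\sigma$. Then $y^{1+\sigma\gamma}q_t(y)$ is increasing on $\R_{++}$, so
$$
   q_{wt}(y)=w^{-1/\sigma}q_t(w^{-1/\sigma}y)\ge w^\gamma q_t(y),\quad y>0.
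$$
Both densities vanish on the negative half-line. Thus $\Delta(y)=\int_y^\infty[q_{wt}(z)-w^\gamma q_t(z)]\d z$ is decreasing on $\R$, and \eqref{eq-decomp} shows that $D_{\alpha\gamma}$ is decreasing. By Lemma \ref{le-basic}(v), $S\in\cH_{\alpha\gamma}$.
\end{proof}

\begin{proposition}
\label{pr-half}
For $0<\alpha\le1/2$, the class $\cH_\alpha$ is closed under convolution.
\end{proposition}

\begin{proof}
The function $x^{3/2}g_{1/2}(x)=e^{-1/(4x)}/(2\sqrt\pi)$ is increasing, so $Z_{1/2}\in\cH_{1/2}$. Apply Proposition \ref{pr-transfer} with $\sigma=1/2$ and $\gamma=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-stable}]
(i) By \eqref{eq-order}, $\beta\ge\alpha$. If $\alpha\le1/2$, the sum lies in $\cH_\alpha\subset\cT_\beta$ by Proposition \ref{pr-half}. If $\alpha>1/2$, apply Proposition \ref{pr-transfer} with $\sigma=\alpha$ and $\gamma=\beta/\alpha$.

(ii) Let $S_n\sim F^{*n}$. There are constants $c_n>0$ such that $S_n/c_n$ converges in distribution to $Z_\alpha$ \citep[Section XIII.6]{Fel71}. If $S_n\in\cT_\beta$ for infinitely many $n$, then $Z_\alpha\in\cT_\beta$ by Lemma \ref{le-basic}(iii). This contradicts $\beta<R_{\cT}(\alpha)$.
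\end{proof}

\begin{remark}
Theorems \ref{th-Simon} and \ref{th-stable} give an explicit bound that does not depend on $n$. For $1/2\le\alpha<1$, every sum of independent members of $\cH_\alpha$ is a scale mixture of Pareto$(\beta)$ with
$$
   \beta=\min\left\{\frac{\alpha}{\sin^2(\pi\alpha)},\frac{\alpha}{1-\alpha}\right\}.
$$
No such bound exists for $\alpha=1$, because $\cH$ contains every $\cH_\alpha$ with $\alpha<1$, and $R_{\cH}(\alpha)\to\infty$ as $\alpha\uparrow1$.
\end{remark}

\section{Closure properties of distribution classes}
\label{sect-4}

For $p\in(0,\infty]$, we call a class $\cT$ \emph{$p$-closed} if $\|(X,Y)\|_p\in\cT$ whenever $X,Y\in\cT$ are independent. For finite $p$, this is equivalent to the closure of $\cT_{1/p}$ under convolution, since $X\in\cT$ if and only if $X^p\in\cT_{1/p}$.

\begin{theorem}
\label{th-closure}
Let $p\in(0,\infty]$.
\begin{itemize}
\item[{\rm (i)}] $\cH$ [resp.\ $\cV$] is $p$-closed if and only if $p\ge2$.
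\item[{\rm (ii)}] $\cH^*$ [resp.\ $\cG$] is $p$-closed if and only if $p=\infty$.
\end{itemize}
Hence $\cH_\alpha$ and $\cV_\alpha$ are closed under convolution if and only if $\alpha\le1/2$, whereas $\cH_\alpha^*$ and $\cG_\alpha$ are closed under convolution for no $\alpha>0$.
\end{theorem}

The proof is assembled at the end of this section. The case $p=\infty$ is known, and sufficiency for $\cH$ is Proposition \ref{pr-half}.

\subsection{$\cV_\alpha$-distributed losses}

A member of $\cV_\alpha$ need not be a Pareto$(\alpha)$ mixture, so Section \ref{sect-3} does not apply. We use the following tail inequality instead. For identically distributed $X$ and $Y$, it is contained in \citet[Theorem 3]{Shn26}.

\begin{lemma}
\label{le-tail}
If $X,Y\in\cV_{1/2}$ are independent, then
$$
   \P(X+Y>x)\le\P(X>x)+\P(Y>x),\quad x>0.
$$
\end{lemma}

\begin{proof}
By scaling, take $x=1$. Put $r=\P(X>1)$ and $s=\P(Y>1)$. Since $\P(\max\{X,Y\}>1)=r+s-rs$, we must show that
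$$
   Q:=\P(X\le1,\ Y\le1,\ X+Y>1)\le rs.
$$
Let $\nu$ be the measure on $(0,1)$ with density $u^{-3/2}/2$. For $y\in(0,1)$, the definition of $\cV_{1/2}$ gives
$$
   \P(y<X\le1)\le r\,(y^{-1/2}-1)=r\,\nu((y,1)).
$$
The same bound holds for $Y$ with $s$ in place of $r$. As $Y$ has no atom at $1$, these bounds and Fubini's theorem yield
\begin{align*}
   Q&\le r\int_{(0,1)}\nu((1-v,1))\,\P(Y\in\mathrm{d}v)
     =r\int_0^1\P(1-u<Y<1)\,\nu(\mathrm{d}u)\\
    &\le rs\int_0^1\frac{(1-u)^{-1/2}-1}{2u^{3/2}}\d u
     =rs\left[\frac{1-\sqrt{1-u}}{\sqrt u}\right]_{0}^{1}=rs. \qedhere
\end{align*}
\end{proof}

\begin{proposition}
\label{pr-V}
For $0<\alpha\le1/2$, the class $\cV_\alpha$ is closed under convolution.
\end{proposition}

\begin{proof}
Let $X,Y\in\cV_\alpha$ be independent, and put $S=X+Y$. By Lemma \ref{le-basic}(iv), their densities can be chosen so that $yf_X(y)\le\alpha\P(X>y)$ and $yf_Y(y)\le\alpha\P(Y>y)$ for all $y>0$. Then \eqref{eq-density} gives
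\begin{align*}
   xf_S(x)&\le\alpha\big[\P(Y\le x<S)+\P(X\le x<S)\big]\\
   &=\alpha\big[2\P(S>x)-\P(X>x)-\P(Y>x)\big]\le\alpha\,\P(S>x),
\end{align*}
where the last step follows from Lemma \ref{le-tail} and $\cV_\alpha\subset\cV_{1/2}$. Hence $S\in\cV_\alpha$.
\end{proof}

\subsection{Counterexamples}

In the next three examples, $p$ is finite, $X$ and $Y$ are independent, and
$$
   \psi(t)=\P\big(\|(X,Y)\|_p>1/t\big),\quad t>0.
$$
The first two examples use the following facts. If $\P(X>x)\sim\P(Y>x)\sim1/x$ as $x\to\infty$, then $\psi(t)\sim2t$ as $t\downarrow0$. This is the asymptotic additivity of regularly varying tails \citep[Section VIII.8]{Fel71}, applied to $X^p+Y^p$. Also, a subadditive function $h$ with $h(t)\sim2t$ as $t\downarrow0$ satisfies
\begin{equation}
\label{eq-linear}
   h(t)\le\lim_{m\to\infty}m\,h(t/m)=2t,\quad t>0.
\end{equation}

\begin{example}[$\cH$, $\cV$ and $\cH^*$ are not $p$-closed for $p<2$]
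\label{ex-Pareto}
Let $X$ and $Y$ be Pareto$(1)$, so that $X,Y\in\cH$ and $1/X,1/Y$ are uniform on $(0,1)$. Put
$$
   B_p=\{(u,v)\in[1,\infty)^2: u^{-p}+v^{-p}>1\},
$$
and let $|\cdot|$ denote area. Splitting according to whether $\max\{X,Y\}>1/t$, we find
$$
   \psi(t)=2t-t^2+t^2\,\big|B_p\cap[1,1/t]^2\big|,\quad 0<t<1.
$$
Now
$$
   |B_2|=\int_1^\infty\left(\frac{u}{\sqrt{u^2-1}}-1\right)\d u=1.
$$
For $p<2$, the set $B_p$ contains $B_2$, and the difference has nonempty interior. Thus $|B_p|>1$, and $\psi(t)>2t$ for small $t$. By \eqref{eq-linear}, $\psi$ is not subadditive. So $\|(X,Y)\|_p$ is not in $\cH^*$, and hence not in $\cV$ or $\cH$.
\end{example}

\begin{example}[$\cG$ is not $p$-closed for $p<\infty$]
\label{ex-Frechet}
Let $X$ and $Y$ have the Fr\'echet distribution function $e^{-1/x}$, which belongs to $\cG$. Put $h(t)=-\log(1-\psi(t))$. Then $h(t)\sim2t$ as $t\downarrow0$, while
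$$
   1-\psi(t)<\P\big(\max\{X,Y\}\le1/t\big)=e^{-2t}.
$$
Thus $h(t)>2t$. By \eqref{eq-linear}, $h$ is not subadditive, that is, $\|(X,Y)\|_p\notin\cG$.
\end{example}

\begin{example}[$\cH^*$ is not $p$-closed for $1<p<\infty$]
\label{ex-stairs}
Let $J$ be uniform on $\{0,1,2\}$, and let $U$ and $U'$ be uniform on $(0,1)$, all independent. For $\delta\in(0,1)$ and $M>0$, define
$$
   W=J+\delta U,\qquad X=\frac1W,\qquad Y=\frac1{MU'}.
$$
Then $Y\in\cH\subset\cH^*$. To see that $X\in\cH^*$, consider the measure with density $1/\delta$ on $\bigcup_{j\ge0}[j,j+\delta]$. It gives $[0,t]$ the mass
$$
   b(t)=\lfloor t\rfloor+\min\{1,(t-\lfloor t\rfloor)/\delta\},
$$
and it gives any interval of length $t$ a mass of at most $b(t)$. Hence $b$ is subadditive, and so is $\P(X>1/t)=\min\{b(t)/3,1\}$.

Let $\varphi(w)=(1-w^{-p})^{-1/p}$ for $w>1$. Conditioning on $W$, we obtain
$$
   \psi(t)=\P(W\le t)+\E\left[\min\left\{1,\frac{t\,\varphi(W/t)}{M}\right\};\,W>t\right].
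$$
Note that $\P(W\le2)=2\P(W\le1)$. Also, $\varphi(1+u)\sim(pu)^{-1/p}$ as $u\downarrow0$, which is integrable at zero because $p>1$. By monotone convergence,
$$
   \lim_{M\to\infty}\frac{3M}{2}\big[\psi(2)-2\psi(1)\big]
   =\E[\varphi(1+\delta U/2)]-\E[\varphi(1+\delta U)]-\E[\varphi(2+\delta U)].
$$
As $\delta\downarrow0$, the last expectation stays bounded, and the right side is asymptotically equal to
$$
   \big(2^{1/p}-1\big)\frac{p}{p-1}\,(p\delta)^{-1/p}.
$$
Choosing first $\delta$ small and then $M$ large gives $\psi(2)>2\psi(1)$. Therefore $\|(X,Y)\|_p\notin\cH^*$.
\end{example}

\begin{proof}[Proof of Theorem \ref{th-closure}]
All four classes are closed under independent maxima; see \citet{CHSZ26} for $\cH$, \citet{CS26} for $\cG$, and \citet[Section 3]{ZZSH25} for $\cV$ and $\cH^*$. For finite $p$, part (i) follows from Propositions \ref{pr-half} and \ref{pr-V} and Example \ref{ex-Pareto}. Part (ii) follows from Examples \ref{ex-Pareto} and \ref{ex-stairs} for $\cH^*$, and from Example \ref{ex-Frechet} for $\cG$.
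\end{proof}

\section{Compound distributions}
\label{sect-5}

Theorems \ref{th-SD} and \ref{th-cp} apply to an aggregate loss as soon as it belongs to $\cH$ or $\cV$. It need not stay in $\cH_\alpha$. The relevant thresholds for $\alpha$ are therefore larger than $1/2$.

\begin{proposition}
\label{pr-threshold}
There are constants
$$
   \frac23<\alpha_{\cH}\le\alpha_{\cV}<\frac34
$$
such that, for $\cT\in\{\cH,\cV\}$ and $\alpha\in(0,1)$, we have $R_{\cT}(\alpha)\le1$ if and only if $\alpha\le\alpha_{\cT}$.
\end{proposition}

\begin{proof}
The inequality $R_{\cT}(\alpha)\le1$ means that $\alpha$ belongs to $I_{\cT}=\{\alpha\in(0,1):Z_\alpha\in\cT\}$. For $\alpha'<\alpha$, Laplace transforms show that $Z_{\alpha'}\eqd Z_{\alpha'/\alpha}^{1/\alpha}Z_\alpha$ with independent factors. By Lemma \ref{le-basic}(iii), $\alpha\in I_{\cT}$ then implies $(0,\alpha]\subset I_{\cT}$. The law of $Z_\alpha$ is weakly continuous in $\alpha$, so $I_{\cT}$ is closed in $(0,1)$. Clearly $I_{\cH}\subset I_{\cV}$.

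Theorem \ref{th-Simon} gives $R_{\cH}(2/3)\le8/9$. By continuity of $R_{\cH}$, the set $I_{\cH}$ contains a number larger than $2/3$. In the Appendix we check that $3/4\notin I_{\cV}$. Hence $I_{\cT}=(0,\alpha_{\cT}]$ with the stated bounds.
\end{proof}

The constant $\alpha_{\cH}$ is the unique solution of $R_{\cH}(\alpha)=1$. A rough evaluation of \eqref{eq-series} suggests $\alpha_{\cH}\approx0.73$ and $\alpha_{\cV}\approx0.74$. These two values are not certified and are not used below.

\begin{proposition}
\label{pr-weights}
Let $\cT$ be $\cH$ or $\cV$, and let $0<\alpha\le\alpha_{\cT}$. Let $X_1,X_2,\ldots\in\cH_\alpha$ be independent. Let $(A_k)$ be a sequence of nonnegative random variables with an arbitrary joint distribution, independent of $(X_k)$. If $Y=\sum_{k\ge1}A_kX_k$ is finite almost surely, then $Y\in\cT$.
\end{proposition}

\begin{proof}
Given $A_1,\ldots,A_n$, the sum $\sum_{k\le n}A_kX_k$ belongs to $\cT$ by Theorem \ref{th-stable}(i) with $\beta=1$. By Lemma \ref{le-basic}(iii), we can remove the conditioning and let $n\to\infty$.
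\end{proof}

The weights $A_k$ may be discount factors or indicators of dependent triggering events. The indicators of $\{N\ge k\}$ give a compound sum. For a random variable $N$ with values in $\{0,1,2,\ldots\}$, let $C(N;F)$ denote the distribution of $\sum_{k=1}^NX_k$, where the $X_k$ are iid with distribution $F$ and independent of $N$.

\begin{theorem}
\label{th-compound}
Let $\alpha\in(0,1)$ and $F\in\cH_\alpha$, and suppose that $\Fbar$ is regularly varying with index $-\alpha$.
\begin{itemize}
\item[{\rm (i)}] $C(N;F)$ satisfies {\rm (SD)} for every count $N$ if and only if $\alpha\le\alpha_{\cH}$.
\item[{\rm (ii)}] $({\rm SD}_{\rm cp})$ holds for all $n$, all counts $N_1,\ldots,N_n$, and independent $Y_i\sim C(N_i;F)$ if and only if $\alpha\le\alpha_{\cV}$.
\end{itemize}
Sufficiency does not require regular variation. Necessity does not require $F\in\cH_\alpha$, and uses only bounded counts.
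\end{theorem}

\begin{proof}
\emph{Sufficiency.}\ \ If $\alpha\le\alpha_{\cT}$, then $C(N;F)\in\cT$ for every $N$ by Proposition \ref{pr-weights}. Apply Theorem \ref{th-SD} for part (i) and Theorem \ref{th-cp} for part (ii).

\emph{Necessity.}\ \ For part (i), we use the rare-claim argument of \citet{CHSZ26} and \citet{ZZSH25}. Let $\alpha>\alpha_{\cH}$. By Theorem \ref{th-stable}(ii), there is an $m$ such that $K=F^{*m}\notin\cH$. The function $\psi(t)=\Kbar(1/t)$ is monotone and not concave, so it is not midpoint concave. Choose $s,t>0$ such that
$$
   \psi(s)+\psi(t)>2\psi(r),\qquad r=\frac{s+t}{2}.
$$
Let $\P(N=m)=\varepsilon=1-\P(N=0)$, and let $Y_1,Y_2$ be iid with distribution $C(N;F)$. For $u,v>0$,
$$
   \P(uY_1+vY_2>1)=\varepsilon\,[\psi(u)+\psi(v)]+O(\varepsilon^2),\quad\varepsilon\to0.
$$
For small $\varepsilon$, it follows that $\P(sY_1+tY_2>1)>\P(rY_1+rY_2>1)$. Since $(r,r)\preceq_{\rm m}(s,t)$, (SD) fails.

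For part (ii), let $\alpha>\alpha_{\cV}$. By Theorem \ref{th-stable}(ii), there is an $m$ such that $K=F^{*m}\notin\cV$. Then $\Kbar(x/\theta)<\theta\Kbar(x)$ for some $x>0$ and $\theta\in(0,1)$. Take $N_1=m$, and let $N_2$ be Bernoulli with mean $\varepsilon$. For small $\varepsilon$,
$$
   \P\big(\theta Y_1+(1-\theta)Y_2>x\big)\le\Kbar(x/\theta)+\varepsilon<\theta\,\P(Y_1>x),
$$
so $({\rm SD}_{\rm cp})$ fails.
\end{proof}

\begin{remark}
Theorem \ref{th-compound} covers the Pareto, Fr\'echet and inverse gamma families with tail index in $(0,1)$, with the same two thresholds. \citet[Section 5]{ZZSH25} ask about negative binomial counts. The theorem shows that these counts, like all others, give (SD) when $F\in\cH_{\alpha_{\cH}}$. By Lemma \ref{le-basic}(v), it is enough that $F$ has a density $f$ with $x^{5/3}f(x)$ increasing. Since $\cH$ is closed under deductibles \citep[Proposition 5]{CHSZ26}, the stop-loss payment $(Y-c)_+$ on such a compound sum $Y$ also satisfies (SD) for every $c>0$.
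\end{remark}

\section{Discussions}
\label{sect-6}

Theorem \ref{th-stable}(i) assumes that the summands belong to $\cH_\alpha$. For $\alpha\le1/2$, Proposition \ref{pr-V} shows that its conclusion for $\cT=\cV$ extends to summands in $\cV_\alpha$. We do not know whether this remains true for $\alpha\in(1/2,1)$, that is, whether a sum of independent members of $\cV_\alpha$ always has generalized failure rate at most $R_{\cV}(\alpha)$. Our proof needs the Pareto mixture representation, which is not available in $\cV_\alpha$.

A second question is whether Theorem \ref{th-stable}(i) has an analogue for the target class $\cH^*_\beta$. The case $\beta=1$ would identify the tail indices for which iid compound Pareto sums satisfy $Y_1\le_{\rm st}\sum_i\theta_iY_i$ for every count and all convex weights. Theorem \ref{th-compound}(ii) gives this relation for $\alpha\le\alpha_{\cV}$, but we do not claim that this range is the largest possible. Subadditivity is not a local property, and it does not follow directly from \eqref{eq-decomp} for larger $\alpha$.

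\section*{Appendix: Proofs of auxiliary results}

\begin{proof}[Proof of Lemma \ref{le-basic}]
Write $\psi_\alpha(t)=\Fbar(t^{-1/\alpha})$. This function is increasing and bounded by $1$, and $\psi_\alpha(0+)=0$.

(i) If $X\eqd AP_\alpha$, then $\psi_\alpha(t)=\E[\min\{1,A^\alpha t\}]$ is concave. Conversely, let $\psi_\alpha$ be concave. Its right derivative decreases to $0$, so it equals $\rho((t,\infty))$ for some measure $\rho$ on $\R_{++}$. Integrating gives
$$
   \psi_\alpha(t)=\int_0^\infty\min\{1,t/u\}\,u\,\rho(\mathrm{d}u).
$$
The measure $u\,\rho(\mathrm{d}u)$ has total mass $\P(X>0)$. Take as the law of $A$ its image under $u\mapsto u^{-1/\alpha}$, together with an atom of size $\P(X=0)$ at zero.

(ii) The condition $F\in\cV_\alpha$ says that $\psi_\alpha(t)/t$ is decreasing. This follows from concavity and implies subadditivity. For $\alpha\le\beta$, the inclusion $\cV_\alpha\subset\cV_\beta$ is immediate, and $\cH_\alpha\subset\cH_\beta$ follows from $\psi_\beta(t)=\psi_\alpha(t^{\alpha/\beta})$.

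(iii) Each class is defined by a scale-invariant family of inequalities, each of which is linear in the values of $\Fbar$ at two or three points. This proves the first two assertions. Under convergence in distribution, the inequalities pass to the limit at continuity points. They extend to all points by right-continuity.

(iv) If $F\in\cV_\beta$ and $0<x<y$, then $0\le\Fbar(x)-\Fbar(y)\le1-(x/y)^\beta$. So $F$ is locally Lipschitz on $\R_{++}$ and has a density there. Whenever a density exists, $x^\beta\Fbar(x)$ is locally absolutely continuous with derivative $x^{\beta-1}D_\beta(x)$.

(v) The function $\psi_\beta$ is locally absolutely continuous, and its derivative at $t=x^{-\beta}$ is $x^{1+\beta}f(x)/\beta$. This proves the first equivalence. For the second, differentiate the identity $x^{1+\beta}f=x^\beta(\beta\Fbar-D_\beta)$ in the sense of distributions on $\R_{++}$. The result is $(x^{1+\beta}f)'=-x^\beta D_\beta'$.
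\end{proof}

\begin{proof}[Proof that $Z_{3/4}\notin\cV$]
By Lemma \ref{le-basic}(iv) and continuity, it suffices to show that $g_{3/4}(1)>\P(Z_{3/4}>1)$. Integrate \eqref{eq-series} term by term, and use $(-1)^{k-1}\sin(3k\pi/4)=\sin(k\pi/4)$. This gives the absolutely convergent expansion
$$
   \pi\big[g_{3/4}(1)-\P(Z_{3/4}>1)\big]=\sum_{k=1}^\infty b_k\sin\frac{k\pi}{4},\qquad
   b_k=\left(\frac{3k}{4}-1\right)\frac{\Gamma(3k/4)}{k!}.
$$
Group the terms in blocks of eight. The block with indices $8j+1,\ldots,8j+8$ equals
$$
   \frac{b_{8j+1}-b_{8j+5}}{\sqrt2}+(b_{8j+2}-b_{8j+6})+\frac{b_{8j+3}-b_{8j+7}}{\sqrt2}.
$$
For $k\ge9$, we have $b_k>0$ and
$$
   \frac{b_{k+4}}{b_k}=\frac{3k+8}{3k-4}\cdot\frac{(3k/4)(3k/4+1)(3k/4+2)}{(k+1)(k+2)(k+3)(k+4)}<\frac{2}{k+4}<1.
$$
So every block with $j\ge1$ is positive. For $j=0$, we have, with errors below $10^{-4}$,
\begin{align*}
   b_1&=-0.3064, & b_2&=0.2216, & b_3&=0.2360,\\
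   b_5&=0.1014, & b_6&=0.0565, & b_7&=0.0297.
\end{align*}
This block exceeds $0.02$, and the whole sum is therefore positive.
\end{proof}

\end{document}
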